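# Wasserstein Search in the Flow Domain: Near Neighbors with a Triply Logarithmic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor search under the Wasserstein (earth mover's) distance is a basic tool for retrieving and classifying images. For $n\times n$ images, the standard method embeds this distance into $L_1$ and returns an $O(\log n)$-approximate neighbor. That embedding is now known to be optimal, and it has been open whether the logarithm is needed for search itself. We show that it is not. For a data set of $N$ images, we obtain approximation $O(\log\log\log n)$ with space $N^{1+\varepsilon}\operatorname{poly}(n)$ and query time $N^{\varepsilon}\operatorname{poly}(n)$. With the same query time, we obtain a constant approximation if the space exponent is raised to an arbitrarily small power of $\log\log n$. Our starting point is the idea behind Wasserstein smoothing: an image can be represented, non-uniquely, by a flow from a reference image, and $L_1$ distance between flows bounds Wasserstein distance from above. We show how a query and its unknown neighbor can choose compatible flows separately. The results extend to all ground metrics of bounded doubling dimension and to point clouds.

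## 1 Introduction

The Wasserstein distance measures the work needed to move the intensity of one image onto another. It is widely used for retrieval and nearest neighbor classification (Rubner et al., 2000; Backurs et al., 2020). For a large data set, one wants a structure that finds a close image without examining all $N$ stored ones.

Charikar (2002) and Indyk and Thaper (2003) embed the distance between $n\times n$ images into $L_1$ with distortion $O(\log n)$. Locality-sensitive hashing then gives an $O(\log n)$ approximation with near-linear space and sublinear query time. Better embeddings cannot improve this. Naor and Schechtman (2007) proved a distortion lower bound of $\Omega(\sqrt{\log n})$, and Gartland and Ostrovskii (2026) raised it to $\Omega(\log n)$.

Other methods give smaller factors, but use space exponential in a power of $n$ (Andoni et al., 2009a,b). Data-dependent hashing gives a factor logarithmic in the dimension for every norm, in the cell-probe model (Andoni et al., 2018a). For images this is again $O(\log n)$. For clouds of $s$ points in any dimension, it gives $\tilde O(\log s)$ (Jayaram et al., 2024). To our knowledge, no published structure achieves $o(\log n)$ for images with polynomial space and query time $N^\varepsilon\operatorname{poly}(n)$.

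We approach this problem with an idea from certified robustness. Levine and Feizi (2019) describe an image by a flow of intensity from a reference image. Since $L_1$ distance between flows dominates Wasserstein distance, they can apply an $L_1$ technique, randomized smoothing, in the flow domain. Non-uniqueness of the flow is harmless for them, because their proof chooses the flow of a perturbed image after seeing both images. In search, the stored image must choose its flow before the query exists. We overcome this by restricting flows with local capacities that change little when the image changes little.

Several other ingredients have precedents. The recursion that either removes a dense ball or splits the data follows Indyk (2001), Andoni et al. (2018a) and Kush et al. (2021). Our doubly exponential thresholds are modeled on Indyk's structure for $L_\infty$. Sampling coordinates with shared randomness follows Kleinberg and Tardos (2002) and Christiani and Pagh (2017). Obtaining a stable map by convex minimization is in the spirit of Odell and Schlumprecht (1994) and Andoni et al. (2018b).

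Our contributions are as follows:

- We give an $O(\log\log\log n)$-approximate near neighbor structure for images, with near-linear space, sublinear query time and polynomial preprocessing.
- We give a trade-off that reaches approximation $O(1/\gamma)$ with space $N^{O((\log\log n)^\gamma)}\operatorname{poly}(n)$.
- We prove the same bounds for doubling ground metrics, and for clouds of $s$ points in fixed dimension with $s$ in place of $n$.

## 2 Background

Let $(M,d)$ be a finite metric space whose nonzero distances lie in $[1,\Delta]$, where $\Delta\ge16$. We assume that every ball can be covered by $\kappa$ balls of half its radius. An *image* is a probability distribution on $M$. For the pixel grid with the $L_1$ metric, $\kappa=O(1)$ and $\Delta=O(n)$. Balls are closed, and $\log$ has base 2.

**Definition 2.1.** For a signed measure $\mu$ on $M$ of total mass zero, let
$$\|\mu\|_W=\max\{\langle f,\mu\rangle : f \text{ is 1-Lipschitz}\}.$$
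By Kantorovich duality, the Wasserstein distance between images is $W_1(p,q)=\|p-q\|_W$.

**Definition 2.2.** In the *$(\alpha,r)$-near neighbor problem*, we preprocess a set of $N$ images. For any fixed query $q$ within distance $r$ of a stored image, we must return a stored image within distance $\alpha r$ of $q$, with probability at least $0.9$.

Approximate nearest neighbor search reduces to this problem (Har-Peled et al., 2012). We write $\operatorname{poly}$ for a polynomial in $|M|$ and the bit length of the input numbers. As usual in hashing, we assume that random real numbers can be sampled and compared.

Our $L_1$ tool is the unit grid with a uniformly random shift. Vectors $F$ and $G$ fall in the same cube with probability $\prod_e(1-|F_e-G_e|)_+$. Therefore
$$1-\|F-G\|_1\ \le\ \Pr[\text{same cube}]\ \le\ \exp(-\|F-G\|_1).\tag{1}$$

## 3 Search Guarantee

Levine and Feizi, following Ling and Okada (2007), use flows between adjacent pixels. We use arcs at every scale, organized by a variant of adjacent dyadic systems (Hytönen and Kairema, 2012). Let $L=\lceil\log\Delta\rceil+1$.

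**Lemma 1.** *There is a collection of at most $L|M|$ labeled subsets of $M$, called cells. Each has a level $\ell\in\{0,\dots,L-1\}$ and belongs to one of $k=3\kappa^4$ classes, and the following hold.*

1. *A cell of level $\ell$ has diameter at most $6\cdot2^\ell$.*
2. *If two cells of one class intersect, their levels differ and the lower is contained in the higher.*
3. *Every ball of radius $2^\ell$ lies in a cell of level $\ell$.*

Write $Q'\preceq Q$ if $Q'=Q$, or if $Q'$ is a lower cell of the same class contained in $Q$. A family of cells is *sparse* if its members in each class are disjoint. The maximal members of any family form a sparse family.

Fix $\eta=1/4800$. In each cell $Q$ of level $\ell$, choose a maximal set of points with pairwise distances greater than $\eta2^\ell$. The ordered pairs of distinct chosen points are the *arcs of $Q$*. Each cell has at most $m$ arcs, where $m\ge3$ depends only on $\kappa$. Let $E$ be the disjoint union of these sets of arcs, and put
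$$B=12k/\eta,\qquad \Lambda=mL.$$

**Definition 3.1.** A *flow* is a vector $F\in\mathbb R_{\ge0}^E$. Its divergence is
$$\operatorname{div}F=\sum_{e=(x,y)}F_e\,\frac{\mathbf 1_x-\mathbf 1_y}{d(x,y)}.$$
Its *load* on $Q$ is the sum of $F_e$ over the arcs of all cells $Q'\preceq Q$. For $S\subseteq E$, we write $F(S)=\sum_{e\in S}F_e$.

As in Wasserstein smoothing, distance in the flow domain is an upper bound:
$$\|\operatorname{div}F-\operatorname{div}G\|_W\le\|F-G\|_1.\tag{2}$$

**Definition 3.2.** Let $g_Q(x)=\frac12d(x,M\setminus Q)$, with $d(x,\emptyset)=\Delta$. A *test function for $Q$* is a 1-Lipschitz function $f$ on $M$ with $|f|\le g_Q$. The *capacity* of $Q$ is the seminorm
$$c_Q(\mu)=\frac4\eta\max\{\langle f,\mu\rangle: f\text{ is a test function for }Q\}.$$
Let $\mathcal F(\mu)$ be the set of flows whose load on every cell $Q$ is at most $c_Q(\mu)$. For an arc $e$ of $Q$, write $c_e=c_Q$.

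Decreasing coordinates keeps a flow in $\mathcal F(\mu)$. The next three lemmas show that these flows are small, that they suffice to represent $\mu$, and that they can be transferred to nearby measures.

**Lemma 2.** *Disjoint cells $Q_i\preceq Q$ satisfy $\sum_i c_{Q_i}(\mu)\le c_Q(\mu)$. The capacities of a sparse family sum to at most $B\|\mu\|_W/3$. In particular, if $\|\mu\|_W\le3$, then $\sum_ec_e(\mu)\le\Lambda B$, and every $F\in\mathcal F(\mu)$ has $\|F\|_1\le B$.*

**Lemma 3.** *If $\|\mu\|_W\le3$, some $F\in\mathcal F(\mu)$ has $\|\mu-\operatorname{div}F\|_W\le0.01$.*

**Lemma 4.** *Let $\|\mu-\nu\|_W\le\delta$ and $0<\theta\le1$. For every $F\in\mathcal F(\mu)$ there is $F'\in\mathcal F(\nu)$ such that $F'\le F$, $\|F-F'\|_1\le2B\delta/\theta$, and $c_e(\mu)\le(1+\theta)c_e(\nu)$ wherever $F'_e>0$.*

These properties lead to our main result.

**Theorem 1.** *Let $\varepsilon\in(0,1)$, $a\ge1+\varepsilon$ and $r>0$. The $(\alpha,r)$-near neighbor problem under $W_1$ can be solved with*
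$$\alpha\le C(\kappa,\varepsilon)\left(1+\frac{\log\log\log\Delta}{\log a}\right).$$
*The expected space is $N^a\operatorname{poly}$, the expected query time is $N^\varepsilon\operatorname{poly}$, and the expected preprocessing time is $N^{a+O(1)}\operatorname{poly}$.*

The proofs are collected in Appendix A.

## 4 Intuition: From One Dimension to Two

On a line of pixels, fix a reference image $z$. The net flow between adjacent pixels that turns $z$ into $p$ is unique: it is given by the partial sums of $z-p$. This map is an isometry into $L_1$, so hashing the flow solves the search problem. In two dimensions, the lower bound of Gartland and Ostrovskii rules out any comparable choice of flows.

Capacities recover part of the missing uniqueness. A flow in $\mathcal F(\mu)$ has bounded mass and lies under the vector $c(\mu)$, whose mass is only $O(\Lambda)=O(\log n)$. So the flow exceeds the bounded-mass profile $c(\mu)/\Lambda$ by a factor of at most $\Lambda$. By Lemma 4, nearby images nearly agree on this profile where their flows use it.

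We enlarge the profile on the arcs that many stored images need. We then ask how well an image can be represented when its flow may exceed the profile by a factor $T$, then $T^2$, then $T^4$, and so on. After $J\approx\log\log\Lambda$ steps, the restriction disappears. There are two cases.

- **The first step already gives a good representation.** An entropy penalty then selects a stable flow, and we hash it as in one dimension.
- **Some later step improves the error by about $1/J$.** Every flow achieving the better error must then use certain arcs that few stored images need. This remains true for a query at relative distance well below $1/J$. The query can therefore find the image by sampling arcs from its own flow.

The resulting approximation factor is $O(J)=O(\log\log\log n)$.

## 5 Search Scheme

### 5.1 Parameters and flows

We may assume $a\le2+\ln^2\Lambda$, since this value already gives a constant approximation. Set
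$$\rho=\frac\varepsilon8,\qquad b=(a-\rho)(1-\rho),\qquad \sigma=\frac{b-1+\rho}{1-\rho},\qquad J=\left\lceil\frac{\ln\ln\Lambda}{\ln b}\right\rceil.$$
Then $b\ge a(1-\varepsilon/4)\ge\sqrt a$, $\sigma\ge\rho$ and $1+\sigma+\rho=a$. For an integer $C_0\ge800B$, put
$$A=C_0J,\quad \delta=\frac1A,\quad T_0=\lceil A^{6/\rho}\rceil,\quad T_{j+1}=\lceil T_j^{\,b}\rceil,\quad \tau=\frac1{100B\ln(1+T_0)}.$$
Note that $T_J\ge\Lambda$. Since $1/\tau=O(B\rho^{-1}\ln A)$, we can choose $C_0$, depending only on $\kappa$ and $\varepsilon$, so that
$$5B\sqrt\delta\le0.02,\qquad \delta+\exp(-A)+17B\delta^{1/4}\tau^{-1/2}\le\rho/200.\tag{3}$$

Given positive weights $w\in\mathbb R^E$, define the *profile* and the *capped error* by
$$U_e(\mu)=\frac{c_e(\mu)}\Lambda+w_e,\qquad \operatorname{err}_T(\mu)=\min\{\|\mu-\operatorname{div}F\|_W: F\in\mathcal F(\mu),\ F\le T\,U(\mu)\}.$$
The weights are chosen from the data.

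**Lemma 5.** *Let $P_0\subseteq P$ be finite sets, and let $\mu_p$, for $p\in P_0$, satisfy $\|\mu_p\|_W\le3$. In time $|P|^{O(1)}\operatorname{poly}$ one can compute weights $w$ and sets $S_j(p)\subseteq E$, for $0\le j<J$. The weights are positive multiples of $1/|E|$ with sum at most $5$, and the following hold.*

1. *Every $G\in\mathcal F(\mu_p)$ satisfies $\|\mu_p-\operatorname{div}G\|_W+G(S_j(p))\ge\operatorname{err}_{T_j}(\mu_p)-B\delta$.*
2. *$\sum_{e\in S_j(p)}U_e(\mu_p)\le6A/T_j$.*
3. *For each $j$, each arc belongs to $S_j(p)$ for at most $T_j^{\rho-1}|P|$ values of $p$.*

With these weights, define
$$\Psi_\mu(F)=\|\mu-\operatorname{div}F\|_W+\tau\sum_eF_e\ln\left(1+\frac{F_e}{U_e(\mu)}\right).$$
Let $\Phi(\mu)\in\mathcal F(\mu)$ minimize $\Psi_\mu$ to within additive error $\delta$. This is a Lipschitz convex function on an explicit polytope, so a fixed deterministic ellipsoid algorithm computes $\Phi(\mu)$ in time $\operatorname{poly}$. Call $\mu$ *represented* if $\|\mu-\operatorname{div}\Phi(\mu)\|_W\le0.05$.

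**Lemma 6.** *Let $\|\mu\|_W,\|\nu\|_W\le3$ and $\|\mu-\nu\|_W\le\delta$. Then*
$$\|\Phi(\mu)-\Phi(\nu)\|_1\le17B\delta^{1/4}\tau^{-1/2}.$$
*If also $\operatorname{err}_{T_0}(\mu)\le0.02$, then $\mu$ and $\nu$ are both represented.*

### 5.2 The tree

Each node holds a nonempty set $P$ of stored images and uses fresh randomness. The root holds the whole data set. A node draws a reference image $z$ uniformly from $P$. Let $R$ be the least radius for which the ball around $z$ contains more than half of $P$.

**Ball nodes ($R\le Ar$).** A query $q$ returns $z$ if $W_1(q,z)\le(A+1)r$. Otherwise it visits the single child, which holds the images outside the ball.

**Flow nodes ($R>Ar$).** For every image $v$ with $W_1(v,z)\le3R$, put $\mu_v=(v-z)/R$. Apply Lemma 5, with $P_0$ the set of such images in $P$. There are two kinds of children.

*Label children.* Draw $t$ uniformly from $[2,3]$, and draw a randomly shifted unit grid in $\mathbb R^E$. An image $v$ is labeled as follows:

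- If $W_1(v,z)>tR$, its label is $\infty$.
- Otherwise, if $\mu_v$ is represented, its label is the cube containing $\Phi(\mu_v)$.
- Otherwise it has no label.

Each label has a child holding the stored images with that label. The query visits the child of its own label.

*Arc children.* For each $j<J$ and arc $e$, draw an independent Poisson process of rate $A^2$ on $(0,B]$. Each of its points $\omega$ defines a child holding
$$\{p\in P_0:\ e\in S_j(p),\ \ \omega\le4T_{j+1}U_e(\mu_p)\}.$$
A query with $W_1(q,z)\le3R$ computes, for each $j<J$, a flow $G^j$ attaining $\operatorname{err}_{2T_{j+1}}(\mu_q)$. It visits the child $(j,e,\omega)$ if $\omega\le G^j_e$.

Empty children are omitted. The following lemma describes one step of the recursion.

**Lemma 7.** *Fix a node's set $P$, an image $p\in P$ and a query $q$. Over the randomness of the node:*

1. *If $W_1(p,q)\le r$, then with probability at least $1-\rho/200$, the query returns an image or visits a child holding $p$.*
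2. *$\mathbb E\sum_{P'}(|P'|/|P|)^\rho\le1-\rho/20$, where $P'$ ranges over the children visited by $q$.*
3. *$\mathbb E\sum_{P'}(|P'|/|P|)^\sigma\le1-\rho/20$, where $P'$ ranges over the children holding $p$.*

The full structure consists of $\lceil5N^\rho\rceil$ independent trees, each cut off at depth $H=\lceil40\ln N+40/\rho\rceil$.

## 6 Consequences

### 6.1 Comparison to search by embedding

For fixed $\varepsilon$ and $0<\gamma\le1$, apply Theorem 1 with $a=1+\varepsilon$ and with $a=\max\{2,(\log\log n)^\gamma\}$. This gives the last two rows below. Every row has query time $N^\varepsilon\operatorname{poly}(n)$.

| Method | Approximation | Space, up to $\operatorname{poly}(n)$ |
|---|---|---|
| Optimal embedding into $L_1$ | $\Theta(\log n)$ | $N^{1+\varepsilon}$ |
| Theorem 1 | $O(\log\log\log n)$ | $N^{1+\varepsilon}$ |
| Theorem 1 | $O(1/\gamma)$ | $N^{O((\log\log n)^\gamma)}$ |

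The comparison is asymptotic. Our constants are large, and we report no experiments.

### 6.2 Point clouds

A *cloud* is the uniform distribution on a multiset of $s$ points in $(\mathbb R^D,\|\cdot\|_1)$. For clouds, the approximation does not depend on the spread of the points.

**Corollary 1.** *For fixed $D$ and $s\ge16$, Theorem 1 holds for clouds, with $s$ in place of both $\Delta$ and $|M|$.*

## 7 Conclusion

The logarithmic loss that is unavoidable when embedding Wasserstein distance into $L_1$ is not needed for near neighbor search. By working with capacity-limited flows from a reference image, we reduced it to a triple logarithm in near-linear space, and to a constant in slightly superpolynomial space. Whether polynomial space suffices for a constant approximation in the plane is not decided here.

## A Proofs

### Proof of Lemma 1

For each level $\ell$, choose a maximal set of centers with pairwise distances greater than $2^\ell$. A ball of radius $6\cdot2^\ell$ contains at most $\kappa^4$ centers. We can therefore color the centers greedily with $\kappa^4$ colors so that centers of one color are more than $6\cdot2^\ell$ apart. The class of a center is its color together with $\ell\bmod3$.

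Build the cells in order of increasing level. The cell of a center at level $\ell$ is its ball of radius $2\cdot2^\ell$, together with every lower cell of its class that meets this ball. By induction, those lower cells have diameter at most $6\cdot2^{\ell-3}<2^\ell$. So the new cell lies within $3\cdot2^\ell$ of its center. This gives item 1 and shows that cells of equal class and level are disjoint.

Suppose a lower cell $Q'$ of the same class meets the new cell. If $Q'$ meets the ball, it was absorbed. Otherwise it meets an absorbed cell $Q''$, and the two are nested by induction. Since $Q''$ meets the ball and $Q'$ does not, we have $Q'\subseteq Q''$. This proves item 2. Item 3 holds because every point is within $2^\ell$ of a center. ∎

### Proof of Lemma 2

Let $f_i$ be test functions for disjoint cells $Q_i$, and let $f=\sum_if_i$. Each $f_i$ vanishes outside $Q_i$. If $x$ and $y$ lie in the same $Q_i$, then $|f(x)-f(y)|\le d(x,y)$. Otherwise $|f(x)|$ and $|f(y)|$ are each at most $d(x,y)/2$. Thus $f$ is 1-Lipschitz, and maximizing over the $f_i$ gives
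$$\sum_ic_{Q_i}(\mu)\le(4/\eta)\|\mu\|_W.$$
Summing over the $k$ classes gives the bound for sparse families. If all $Q_i\preceq Q$, then also $|f|\le g_Q$, which gives the first claim.

For the last two claims, apply the sparse bound to the cells of each level, and to the maximal cells. ∎

### Proof of Lemma 3

By the minimax theorem, it suffices to find, for each 1-Lipschitz $f$, a flow $F\in\mathcal F(\mu)$ with
$$\langle f,\mu-\operatorname{div}F\rangle\le16\eta\|\mu\|_W.\tag{4}$$
Indeed, $48\eta=0.01$.

Call an arc $(x,y)$ *steep* if $f(x)-f(y)\ge\eta\,d(x,y)$, and call a cell steep if it has a steep arc. Let $\mathcal A_i$ be the maximal steep cells of class $i$, and let $\mathcal A=\bigcup_i\mathcal A_i$. For each $Q\in\mathcal A$, put flow $c_Q(\mu)$ on one steep arc of $Q$. The resulting flow $F$ is in $\mathcal F(\mu)$ by Lemma 2, and
$$\langle f,\operatorname{div}F\rangle\ge\eta\sum_{Q\in\mathcal A}c_Q(\mu).\tag{5}$$

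Let $g_i=\sum_{Q\in\mathcal A_i}g_Q$. Each $g_Q$ is a test function for $Q$, so $g_i$ is 1-Lipschitz by the proof of Lemma 2. We claim that for all $x\ne y$,
$$f(x)-f(y)\le16\eta\,d(x,y)+2\max_ig_i(x).\tag{6}$$
Choose $\ell$ with $2^{\ell-1}<d(x,y)\le2^\ell$, and a cell $Q$ of level $\ell$ containing the ball of radius $2^\ell$ around $x$.

- If $Q$ is not steep, move $x$ and $y$ to their nearest chosen points in $Q$. This gives $f(x)-f(y)\le(2+6)\eta2^\ell\le16\eta\,d(x,y)$.
- If $Q$ is steep and has class $i$, it lies in a member of $\mathcal A_i$. Then $2g_i(x)\ge2g_Q(x)\ge d(x,y)\ge f(x)-f(y)$.

This proves (6).

Now let $f_0(x)=\min_y\,[f(y)+16\eta\,d(x,y)]$ and $h=f-f_0$. The function $f_0$ is $16\eta$-Lipschitz, so $h$ is 2-Lipschitz. By (6), $0\le h\le2\max_ig_i$. Define $h_0=0$ and
$$h_i=\min\{h,\ 2\max_{i'\le i}g_{i'}\},$$
so that $h_k=h$. Each difference $h_i-h_{i-1}$ is 4-Lipschitz and lies between $0$ and $2g_i$. It therefore vanishes outside the cells of $\mathcal A_i$.

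For $Q\in\mathcal A_i$, the function $\frac14(h_i-h_{i-1})\mathbf 1_Q$ is 1-Lipschitz on $Q$ and bounded by $g_Q$. The latter bound also gives the Lipschitz condition across the boundary of $Q$, so this is a test function for $Q$. Summing over all cells gives
$$\langle h,\mu\rangle\le\eta\sum_{Q\in\mathcal A}c_Q(\mu).$$
Together with (5) and $\langle f_0,\mu\rangle\le16\eta\|\mu\|_W$, this proves (4). ∎

### Proof of Lemma 4

Since capacities are seminorms, Lemma 2 shows that every sparse family satisfies
$$\sum_Q|c_Q(\mu)-c_Q(\nu)|\le B\delta.\tag{7}$$

Process the cells in order of increasing level. Whenever the current load on $Q$ exceeds $c_Q(\nu)$, scale down all arcs contributing to it until it equals $c_Q(\nu)$. Loads never increase, so the result is in $\mathcal F(\nu)$.

Consider the maximal cells at which scaling occurred. Each had initial load at most $c_Q(\mu)$ and has final load exactly $c_Q(\nu)$. Every changed arc contributes to one of these loads. By (7), at most $B\delta$ of flow was removed.

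Next take the maximal cells among those with $c_Q(\mu)>(1+\theta)c_Q(\nu)$, and delete all flow contributing to their loads. By (7), this removes at most $\sum_Qc_Q(\nu)\le B\delta/\theta$. The remaining flow $F'$ has all the required properties. ∎

### Proof of Lemma 5

Solve the linear program
$$\text{minimize}\quad\frac1{|P|}\sum_{p\in P_0}\sum_{j<J}\|\mu_p-\operatorname{div}F^{p,j}\|_W+J\sum_ew_e$$
over $F^{p,j}\in\mathcal F(\mu_p)$ and $w_e\ge1/|E|$, subject to the caps
$$F^{p,j}\le T_j\,(c(\mu_p)/\Lambda+w).$$
Each norm can be written as a transportation problem, so the program has size $|P|\operatorname{poly}$. Let $w^*$ be an optimal weight vector, and write $U^*$ and $\operatorname{err}^*$ for the corresponding profile and error. Zero flows and minimal weights have objective value at most $4J$, so $\sum_ew^*_e\le4$.

Let $\beta^{p,j}/|P|\ge0$ be optimal Lagrange multipliers for the caps. The optimal solution minimizes the Lagrangian, which separates over $w$ and the individual flows. By complementary slackness, every $G\in\mathcal F(\mu_p)$ satisfies
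$$\|\mu_p-\operatorname{div}G\|_W+\langle\beta^{p,j},\,G-T_jU^*(\mu_p)\rangle\ge\operatorname{err}^*_{T_j}(\mu_p).\tag{8}$$
The Lagrangian is bounded below as $w_e\to\infty$. Hence, for every arc $e$,
$$\frac1{|P|}\sum_{p,j}T_j\beta^{p,j}_e\le J.\tag{9}$$

Set $S_j(p)=\{e:\beta^{p,j}_e\ge\delta\}$. Obtain $w$ by rounding $w^*$ up to multiples of $1/|E|$. Then $\sum_ew_e\le5$, $U^*\le U\le2U^*$ and $\operatorname{err}\le\operatorname{err}^*$.

For item 1, set the coordinates of $G$ in $S_j(p)$ to zero and apply (8) to the result. By (2), the norm grows by at most $G(S_j(p))$. The inner product is at most $\delta\|G\|_1\le B\delta$.

For item 2, take $G=0$ in (8). This gives $T_j\delta\sum_{e\in S_j(p)}U^*_e(\mu_p)\le3$.

For item 3, inequality (9) bounds the fraction of such $p$ by $JA/T_j\le A^2/T_j\le T_j^{\rho-1}$. ∎

### Proof of Lemma 6

Let $V(\mu)$ be the minimum of $\Psi_\mu$ on $\mathcal F(\mu)$. Given $F\in\mathcal F(\mu)$, take $F'$ from Lemma 4 with $\theta=\sqrt\delta$. On the support of $F'$ we have $U_e(\mu)\le(1+\theta)U_e(\nu)$, and therefore
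$$\ln(1+F'_e/U_e(\nu))\le\ln(1+F_e/U_e(\mu))+\theta.$$
Using (2), we get
$$\Psi_\nu(F')\le\Psi_\mu(F)+\delta+2B\sqrt\delta+\tau B\sqrt\delta\le\Psi_\mu(F)+4B\sqrt\delta.$$
By symmetry, $|V(\mu)-V(\nu)|\le4B\sqrt\delta$. Now take $F=\Phi(\mu)$. Then both $F'$ and $\Phi(\nu)$ minimize $\Psi_\nu$ to within $9B\sqrt\delta$.

The second derivative of $x\mapsto x\ln(1+x/U)$ is at least $1/(x+U)$. Every $G\in\mathcal F(\nu)$ has
$$\sum_e(G_e+U_e(\nu))\le2B+5\le3B.$$
By Cauchy–Schwarz, $\Psi_\nu$ is therefore $\tau/(3B)$-strongly convex in $\|\cdot\|_1$ on $\mathcal F(\nu)$. Evaluating it at the midpoint of $F'$ and $\Phi(\nu)$ gives
$$\frac\tau{24B}\|F'-\Phi(\nu)\|_1^2\le9B\sqrt\delta.$$
So $\|F'-\Phi(\nu)\|_1\le15B\delta^{1/4}\tau^{-1/2}$. Adding $\|F-F'\|_1\le2B\sqrt\delta$ proves the first claim.

If $\operatorname{err}_{T_0}(\mu)\le0.02$, then $V(\mu)\le0.02+\tau B\ln(1+T_0)=0.03$. Both $\Psi_\mu(\Phi(\mu))$ and $\Psi_\nu(\Phi(\nu))$ are then at most $0.03+5B\sqrt\delta\le0.05$. The penalty is nonnegative, so both measures are represented. ∎

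### Proof of Lemma 7

**Item 1.** Condition on $z$. At a ball node that does not return $z$, we have $W_1(p,z)>Ar\ge R$, so the child holds $p$.

At a flow node, $W_1(p,q)\le\delta R$. The radius $tR$ separates $p$ from $q$ with probability at most $\delta$. If both lie outside it, they share the label $\infty$. Suppose both lie inside, so that $\mu_p$ and $\mu_q$ are defined and are within distance $\delta$.

If $\operatorname{err}_{T_0}(\mu_p)\le0.02$, then Lemma 6 and (1) apply. The two images share a label, except with probability at most $17B\delta^{1/4}\tau^{-1/2}$.

Otherwise, note that $T_J\ge\Lambda$ makes the last cap vacuous. Lemma 3 then gives $\operatorname{err}_{T_J}(\mu_p)\le0.01$. So for some $j<J$,
$$\operatorname{err}_{T_j}(\mu_p)-\operatorname{err}_{T_{j+1}}(\mu_p)\ge0.01/J\ge8B\delta.$$
A transfer by Lemma 4 with $\theta=1$ at most doubles the cap factor and adds at most $3B\delta$ to the error. Transferring from $p$ to $q$ gives
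$$\operatorname{err}_{2T_{j+1}}(\mu_q)\le\operatorname{err}_{T_{j+1}}(\mu_p)+3B\delta.$$
Transferring the query's flow $G^j$ back gives $G'\in\mathcal F(\mu_p)$ with
$$G'\le G^j,\qquad G'\le4T_{j+1}U(\mu_p),\qquad\|\mu_p-\operatorname{div}G'\|_W\le\operatorname{err}_{T_{j+1}}(\mu_p)+6B\delta.$$
Item 1 of Lemma 5 now yields $G'(S_j(p))\ge8B\delta-7B\delta\ge\delta$.

Every child $(j,e,\omega)$ with $e\in S_j(p)$ and $\omega\le G'_e$ holds $p$ and is visited by $q$. The flow $G'$ does not depend on the Poisson processes, so the number of such children is Poisson with mean at least $A^2\delta=A$. It is zero with probability at most $\exp(-A)$. Item 1 follows from (3).

**Items 2 and 3.** We first treat the ball child or label child visited by $q$. Let $X$ be the fraction of $P$ that it holds, with $X=0$ if there is no such child.

Let $R_q$ be the least radius for which the ball around $q$ contains more than half of $P$. With probability at least $1/2$, the reference $z$ lies in this ball. Then $R\le2R_q$, so at least half of $P$ is at distance at least $R/2$ from $q$. Condition on such a $z$ and on $t$.

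At a ball node, or if $q$ has label $\infty$ or no label, we have $X\le1/2$. Otherwise the label of $q$ is a cube. If $W_1(v,q)\ge R/2$ and the label of $v$ is also a cube, then both measures are represented, and (2) gives
$$\|\Phi(\mu_v)-\Phi(\mu_q)\|_1\ge0.5-0.1=0.4.$$
By (1), the two labels agree with probability at most $\exp(-0.4)<0.68$. The conditional mean of $X$ is thus at most $0.84$, and $\mathbb EX\le0.92$. By concavity and $\sigma\ge\rho$,
$$\mathbb EX^\sigma\le\mathbb EX^\rho\le1-0.08\rho.$$
The same argument bounds the ball child or label child holding $p$, since stored images and queries are labeled by the same rule.

We now treat the arc children. By Lemma 5, one with index $j$ holds a fraction at most $T_j^{\rho-1}$ of $P$. The query visits at most $JA^2B\le A^3$ arc children in expectation. Their contribution to item 2 is at most
$$A^3T_0^{-\rho(1-\rho)}\le A^{3-6(1-\rho)}\le\delta.$$
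The expected number of arc children with index $j$ that hold $p$ is at most
$$A^2\cdot4T_{j+1}\cdot6A/T_j\le48A^3T_j^{\,b-1}.$$
Since $(1-\rho)\sigma=b-1+\rho$, their total contribution to item 3 is at most
$$\sum_{j<J}48A^3T_j^{-\rho}\le48A^{-2}\le\delta.$$
Both items follow, because $\delta\le\rho/200$. ∎

### Proof of Theorem 1

Every returned image is within $\alpha r$ of the query, where $\alpha=A+1=C_0J+1$. Since $b\ge\sqrt a$ and $\Lambda=O_\kappa(\log\Delta)$, this is the stated factor.

Consider one tree. By item 2 of Lemma 7, the sum of $|P|^\rho$ over visited nodes at depth $i$ has expectation at most $(1-\rho/20)^iN^\rho$. Nodes are nonempty, so the query visits at most $20N^\rho/\rho$ nodes in expectation. It reaches depth $H$ with probability at most
$$(1-\rho/20)^HN^\rho\le\exp(-2)N^{-\rho}.$$

Suppose a stored image $p$ has $W_1(p,q)\le r$. Apply item 1 repeatedly, each time following one visited child that holds $p$. With probability at least
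$$(1-\rho/200)^H\ge\exp(-\rho H/100)\ge0.66N^{-\rho},$$
the query returns an image or reaches depth $H$. So one tree succeeds with probability at least $N^{-\rho}/2$. All $\lceil5N^\rho\rceil$ trees fail with probability at most $\exp(-2.5)<0.1$.

By item 3, each stored image belongs to at most $20N^\sigma/\rho$ nodes of a tree in expectation. The expected total number of nodes is therefore $O_\varepsilon(N^{1+\sigma+\rho})=O_\varepsilon(N^a)$.

A node stores $z$, $R$, $w$, its random choices and a dictionary of children. Charging each dictionary entry to its child, this takes expected space $\operatorname{poly}$ per node. The restriction on $a$ ensures that the integers $T_j$ have polynomial length. Building a node takes expected time $N^{O(1)}\operatorname{poly}$, by Lemma 5.

At a visited node, the query solves linear programs of polynomial size, computes $\Phi$, scans the Poisson points and performs a dictionary lookup. Its total expected time is $N^{2\rho}\log(2N)\operatorname{poly}$, which is at most $N^\varepsilon\operatorname{poly}$. ∎

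### Proof of Corollary 1

At a flow node, the analysis uses only three properties of the map $v\mapsto\mu_v$ on $\{v:W_1(v,z)\le3R\}$:

- $\|\mu_v\|_W\le3$;
- $\|\mu_p-\mu_q\|_W\le W_1(p,q)/R$;
- $\|\mu_p-\mu_q\|_W\ge0.49$ whenever $W_1(p,q)\ge R/2$.

The value $0.49$ suffices in the proof of Lemma 7 because $\exp(-0.39)<0.68$. We construct such a map into measures on a grid of side $O(Ds^2)$.

For each coordinate $i$, let $I_i\subseteq\mathbb R$ be the set of numbers within $6sR$ of the $i$th coordinate of some point of $z$. Let $\psi_i(x)$ be the length of $I_i\cap(-\infty,x_i]$. Then $\psi=(\psi_1,\dots,\psi_D)$ is a 1-Lipschitz map into $[0,12s^2R]^D$.

Optimal transport between clouds is attained by a matching. So if $W_1(v,z)\le3R$, every point $x$ of $v$ is within $3sR$ of a point of $z$. For such $x$ and any $y$,
$$\|\psi(x)-\psi(y)\|_1\ge\min\{\|x-y\|_1,\,3sR\}.$$
Applying this to an optimal matching of the mapped clouds gives
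$$\min\{W_1(p,q),3R\}\le W_1(\psi p,\psi q)\le W_1(p,q).$$

Let $\zeta=R/(200D)$. Form $\hat v$ by replacing each point $y$ of $\psi v$ with the distribution of $\zeta\lfloor y/\zeta+\xi\rfloor$, where $\xi$ is uniform in $[0,1)^D$. Coupling two points with the same $\xi$ preserves their distance in expectation, so this step does not increase $W_1$. It moves each measure by at most $R/200$.

Thus $\mu_v=(\hat v-\hat z)/R$ has all three properties. After a change of units, the ground space is an integer grid with $\Delta=O_D(s^2)$, with $O_D(s^{2D})$ points, and with a doubling constant depending only on $D$. The proof of Theorem 1 now applies. ∎
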